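# Paid with Weights: Optimal Contract Design When Model Rewards Can Be Fine-Tuned

Claude

*Autonomous unpublished manuscript*

## Abstract

Contracts for collaborative machine learning (CML) can screen parties with private costs by paying them with models of different accuracies. These designs treat the reward as a finished product. A party that holds the weights, however, can take a cheap option and continue training privately. This paper asks how the coordinator should respond and how much she loses. We show that it is optimal to pay with *checkpoints*, models trained on the pooled data up to a type-dependent cap, and that the best such contract solves a convex program. Proportional assignment, which is optimal without fine-tuning, can be arbitrarily worse. We then prove that the worst-case factor by which fine-tuning reduces the optimal expected accuracy lies between $2+1/\nu$ and $2+4/\nu$, and equals $2+(1+o(1))/\nu$ as $\nu\to\infty$. Here $\nu$ is the expected amount of data that a party's peers would collect alone, in units of the largest stand-alone dataset. The guarantee holds for any number of parties and cost types.

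## 1 Introduction

Collaborative machine learning lets parties share the cost of a model that none of them would pay for alone. When money cannot change hands, the coordinator can reward a larger contribution with a more accurate model. Such a scheme works only if a weak reward stays weak. In practice a reward is often delivered as a set of weights, and weights are a starting point for further training.

Earlier work on model rewards sets this possibility aside. Sim et al. (2020) design rewards around fairness axioms. Karimireddy, Guo, and Jordan (2022) shape accuracy to maximize data collection, mainly with observable costs. Wang et al. (2025) study optimal contracts with private costs, where the pool of data, and hence the best available reward, is random. They show that only the expected value of each reward matters. Their solution is implemented by *proportional assignment*, under which each type receives a fixed fraction of the value of the trained model. In their framework a party may train alone or accept a reward, but it cannot do both.

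Allowing both raises two difficulties. First, a discount meant for a high-cost party becomes a subsidy to every party with a lower cost, which can accept the weak model and finish the training itself. These subsidies accumulate along the menu. Second, a party decides whether to fine-tune after seeing its reward. A risky reward then carries an option value, and the reduction to first moments fails. We address both difficulties and make the following contributions:

- We *formalize* optimal contracting with rewards that can be fine-tuned, and show that fine-tuning is harmless when costs are observable.
- We *identify an optimal assignment rule* under private costs. Checkpoints are always optimal and lead to a convex program, whereas proportional assignment can lose an unbounded factor.
- We *bound the loss from fine-tuning*. An explicit conversion makes any feasible contract immune to it and retains at least a $1/(2+4/\nu)$ share of every party's contribution.
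- We *construct two-type instances* on which the loss approaches $2+1/\nu$. The constant 2 and the dependence on $\nu$ are therefore both necessary.

## 2 Problem Setup

**Collaborative Machine Learning.** We use the primitives of Wang et al. (2025). A model trained on $x$ units of data has accuracy $a(x)\in[0,1]$ and is worth $V(x)=v(a(x))$ to a party. Both $a$ and $v$ are continuous and vanish at zero, with $a'>0$, $a''<0$, $v'>0$ and $v''\le0$.

There are $N\ge2$ parties. Each independently has type $i\in\{1,\dots,I\}$ with probability $p_i>0$, and the per-unit data costs satisfy $c_1>\dots>c_I>0$. Working alone, type $i$ collects $\bar m_i=\arg\max_{x\ge0}\{V(x)-c_ix\}$ and earns $f_i=V(\bar m_i)-c_i\bar m_i$. Concavity gives $\bar m_1\le\dots\le\bar m_I$.

**Contracts.** Option $i$ of a contract requires a contribution $m_i\ge0$ and delivers a model of accuracy $a(X_i)$. We call $X_i$ the *size* of the reward. If the other parties have types $\tau_1,\dots,\tau_{N-1}$, the budget constraint is
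$$0\le X_i\le B_i:=m_i+\sum_{l=1}^{N-1}m_{\tau_l}.$$
The size may depend on these types and on the coordinator's own randomization. Option $0$, with $m_0=X_0=0$, represents opting out.

A party evaluates an option by averaging over the independent types of its peers, which is its Bayesian posterior. Wang et al. instead condition the type counts on the presence of at least one party of the chosen type. We use the Bayesian posterior throughout, including in the benchmark without fine-tuning.

**Weights as the Reward.** A *sealed* reward can be used but not improved, as when it is served through an interface. A *tunable* reward of size $x$ can be raised to size $x+y$ by collecting $y$ further units of data, which the party keeps to itself. To type $i$, it is worth
$$W_i(x)=\max_{y\ge0}\{V(x+y)-c_iy\}.$$
The coordinator trains each reward on the recipient's own data first, so reusing contributed data adds nothing when $X_i\ge m_i$. Our checkpoint contracts all have this property. Proposition 5 covers less efficient forms of fine-tuning.

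## 3 Optimal Contracting with Fine-Tuning

**Coordinator's Objective.** The coordinator maximizes $\mathbb E[a(S)]$, where $S=\sum_in_im_i$ and $n_i$ counts the parties of type $i$.

**Participant's Utility Function.** The value of a tunable reward is best expressed in units of data. Define
$$w_i(z)=\min\{1,V'(z)/c_i\},\qquad \omega_i(x)=\int_0^xw_i(z)\,dz.$$

**Proposition 1.** *For every type, $W_i=f_i+c_i\omega_i$. Moreover:*

*(a) $\omega_i$ is strictly increasing, concave and 1-Lipschitz. We have $\omega_i(x)=x$ for $x\le\bar m_i$, and $W_i(x)=V(x)$ for $x\ge\bar m_i$.*

*(b) $\omega_i\circ V^{-1}$ is convex.*

*(c) If $j<i$, then $w_j\le w_i$. The ratio $w_i/w_j$ is nondecreasing, and is constant on each side of $[\bar m_j,\bar m_i]$.*

All proofs are in Appendix A. The truncation in $w_i$ says that no party pays more than one unit of data for a unit of training that it could do itself.

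**Individual Rationality and Incentive Compatibility.** A contract that meets the budget constraint is *sealed-feasible* if the expected values $t_i=\mathbb E[V(X_i)]$ satisfy
$$t_i-c_im_i\ge f_i,\qquad t_i-c_im_i\ge t_j-c_im_j\qquad\forall i,j.$$
These are the individual rationality (IR) and incentive compatibility (IC) constraints of Wang et al. The contract is *tunable-feasible* if the same constraints hold when type $i$ values every reward by $W_i$. By Proposition 1, this means
$$\mathbb E[\omega_i(X_i)]-m_i\ \ge\ \mathbb E[\omega_i(X_j)]-m_j\qquad\forall i\ge1,\ j\ge0.\tag{1}$$
We write $A_{\rm seal}$ and $A_{\rm tune}$ for the optimal expected accuracies over the two classes.

For example, take $V(x)=48x/(1+x)$ and $c=(12,3)$, so that $\bar m=(1,3)$ and $f=(12,27)$. The options $(m_1,X_1)=(5/3,2)$ and $(m_2,X_2)=(3,3)$ are sealed-feasible. They are not tunable-feasible, since type 2 earns 28 instead of 27 by taking option 1 and adding one unit of data.

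## 4 Contracting with Observable Costs

When the coordinator observes the types, $S$ is deterministic and only the IR and budget constraints remain.

**Proposition 2.** *With observable costs, the optimal accuracy is the same for sealed and tunable rewards.*

The reason is that everyone can be given the full model, which is already at least as good as the one they would train alone. Any loss from fine-tuning is therefore a cost of private information.

## 5 Contracting with Private Costs

We first find an optimal way to assign tunable rewards. We then compare the resulting accuracy with the sealed optimum.

### 5.1 Checkpoint contracts

Write $x\wedge y=\min\{x,y\}$.

**Definition 1.** A *checkpoint contract* has contributions $m_1\le\dots\le m_I$, caps $\theta_1\le\dots\le\theta_I$ with $\theta_i\ge m_i$, and rewards $X_i=B_i\wedge\theta_i$.

In words, the coordinator trains the reward for type $i$ until she reaches the cap or runs out of data.

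**Theorem 1.** *For every tunable-feasible contract, there is a tunable-feasible checkpoint contract in which every type contributes at least as much. In particular, a checkpoint contract attains $A_{\rm tune}$. Its caps can be found in order, starting from $\theta_0=0$, by solving*
$$\mathbb E[\omega_i(B_i\wedge\theta_i)]-m_i=\mathbb E[\omega_i(X_{i-1})]-m_{i-1},\qquad\theta_i\ge\theta_{i-1}.\tag{2}$$

A low-cost party can repair a bad draw cheaply, so it tolerates risk better than a high-cost party does. Among rewards that are equally valuable to their intended recipient, the capped one is the least risky. It is therefore the least tempting to parties with lower costs.

This observation also restores a finite-dimensional convex formulation. For $i<I$ and $0\le g\le\mathbb E[\omega_i(B_i)]$, choose $\theta$ with $\mathbb E[\omega_i(B_i\wedge\theta)]=g$, and put $\Psi_i(g,m)=\mathbb E[\omega_{i+1}(B_i\wedge\theta)]$.

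**Proposition 3.** *The following problem in $(m,g)\in\mathbb R^{2I}$ is convex and has value $A_{\rm tune}$:*
$$\max\ \mathbb E[a(S)]\quad\text{s.t.}\quad\begin{cases}0\le m_1\le\dots\le m_I;\\ m_i\le g_i\le\mathbb E[\omega_i(B_i)],&\forall i;\\ g_{i+1}-m_{i+1}\ge\Psi_i(g_i,m)-m_i,&\forall i<I.\end{cases}\tag{3}$$

With sealed rewards, all assignment rules with the right first moments are equivalent. One of them is proportional assignment, $V(X_i)=\gamma_iV(B_i)$ for constants $\gamma_i\in[0,1]$. Fine-tuning breaks this equivalence.

**Proposition 4.** *For every $\delta>0$, there is an instance with $N=I=2$ in which every tunable-feasible contract using proportional assignment has expected accuracy at most $\delta A_{\rm tune}$.*

### 5.2 The price of fine-tuning

Fine-tuning makes deviations more attractive, but it also relaxes IR by insuring a party against a poor reward. The next result shows that the second effect never dominates.

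**Proposition 5.** *Suppose type $i$ values rewards by a function $\widetilde W_i$ such that $V\le\widetilde W_i\le W_i$ and $W_i-\widetilde W_i$ is nonincreasing. For every tunable-feasible contract, there is a contract feasible under these valuations in which every type contributes at least as much. In particular, $A_{\rm seal}\ge A_{\rm tune}$.*

This covers fine-tuning that reaches only size $x+\eta y$ for some $\eta\in(0,1]$, since then $\widetilde W_i'=\min\{V',c_i/\eta\}\ge W_i'$. Our guarantee below thus extends to every such technology.

We call $A_{\rm seal}/A_{\rm tune}$ the *price of fine-tuning*. If $\bar m_I=0$, nobody ever fine-tunes and the price is 1. Otherwise, define the *effective number of peers*
$$\nu=\frac{(N-1)\sum_ip_i\bar m_i}{\bar m_I}.$$
It is close to $N-1$ when the stand-alone datasets have similar sizes, and it is small when a rare type dwarfs the rest. With $\Pi_\nu$ a Poisson variable of mean $\nu$, let
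$$\Lambda(\nu)=1+\min_{k>0}\frac{k+1}{\mathbb E[\Pi_\nu\wedge k]}.\tag{4}$$

**Theorem 2.** *Let $k$ attain the minimum in (4), and set $\lambda=1/\Lambda(\nu)$ and $\kappa=(1-\lambda)/(k+1)$. If a sealed-feasible contract has contributions $m_i$, then some tunable-feasible checkpoint contract has contributions*
$$m_i'=\lambda m_i+\kappa\bar m_i.$$
*Consequently, $A_{\rm seal}\le\Lambda(\nu)A_{\rm tune}$.*

The idea is that fine-tuning can substitute for at most the first $\bar m_i$ units that type $i$ pays. We waive this part of the payment and mix the result with the menu that reproduces stand-alone training. An equal mixture would recover half of every contribution, but the waived data is also missing from the pool that funds the rewards. The term $\kappa\bar m_i$ replaces it. Each party draws on the extra contributions of all its peers, which is why the correction is of order $1/\nu$.

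**Theorem 3.** *Let $N\ge2$, $0<\nu<N-1$ and $\delta>0$. There is a two-type instance with $N$ parties, linear $v$ and effective number of peers $\nu$ such that*
$$\frac{A_{\rm seal}}{A_{\rm tune}}\ \ge\ 1+\Big(1+\frac1\nu\Big)\Big(1-\frac{1+\nu}{N}\Big)-\delta.$$

Letting $\nu\to0$ shows that the price is unbounded even with two parties. Letting $N\to\infty$ gives our main conclusion.

**Corollary 1.** *Let $P(\nu)$ be the supremum of the price of fine-tuning over all instances with effective number of peers $\nu$. Then*
$$2+\frac1\nu\ \le\ P(\nu)\ \le\ \Lambda(\nu)\ \le\ 2+\frac4\nu,$$
*and $P(\nu)=2+(1+o(1))/\nu$ as $\nu\to\infty$.*

## 6 Numerical Illustration

The table evaluates the bounds. The last row uses the stated $k$ in (4) and is rounded up.

| $\nu$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| $k$ | 1 | 2 | 4 | 7 |
| Lower bound on $P(\nu)$ | 3.00 | 2.50 | 2.20 | 2.10 |
| Upper bound on $P(\nu)$ | 4.17 | 3.06 | 2.41 | 2.19 |

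**A modest consortium is already close to the limit.** With eleven parties and $\bar m_1\ge\bar m_I/2$, we have $\nu\ge5$. The coordinator can then release weights and keep at least 41% of every contribution in the optimal sealed contract.

**Diminishing returns soften the loss.** Theorem 2 preserves a share of the data in every realization. If the error is $1-a(x)=(1+x)^{-\alpha}$, releasing weights therefore multiplies the optimal expected error by at most $\Lambda(\nu)^\alpha$.

## 7 Conclusion

We have studied contracts for CML in which parties can continue training their rewards. The coordinator should pay with checkpoints, and she can compute the best contract by convex optimization. In the worst case, releasing weights costs her about a factor of two when there are many comparable parties. It can cost an unbounded factor when stand-alone capacity is concentrated in a rare type. Appendix B discusses related work and the questions that remain.

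## References

Augias, V.; and Uhe, L. 2025. The Economics of Convex Function Intervals. arXiv:2510.20907.

Hakim, R.; Papadimitriou, C.; and Yannakakis, M. 2026. Fair Data-Exchange Mechanisms. arXiv:2602.11417.

Innes, R. D. 1990. Limited Liability and Incentive Contracting with Ex-Ante Action Choices. *Journal of Economic Theory* 52(1).

Jullien, B. 2000. Participation Constraints in Adverse Selection Models. *Journal of Economic Theory* 93(1).

Kang, Z. Y.; and Watt, M. 2024. Optimal In-Kind Redistribution. arXiv:2409.06112.

Kang, Z. Y.; and Watt, M. 2026. Topping Up and Optimal Redistribution. arXiv:2606.28919.

Karimireddy, S. P.; Guo, W.; and Jordan, M. I. 2022. Mechanisms that Incentivize Data Sharing in Federated Learning. arXiv:2207.04557.

Long, A.; et al. 2026. Unextractable Protocol Models: Collaborative Training and Inference without Weight Materialization. arXiv:2605.23464.

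Nachman, D. C.; and Noe, T. H. 1994. Optimal Design of Securities under Asymmetric Information. *Review of Financial Studies* 7(1).

Sim, R. H. L.; Zhang, Y.; Chan, M. C.; and Low, B. K. H. 2020. Collaborative Machine Learning with Incentive-Aware Model Rewards. In *ICML*.

Wang, B.; Wu, Z.; Liu, F.; and Low, B. K. H. 2025. Paid with Models: Optimal Contract Design for Collaborative Machine Learning. In *AAAI*. arXiv:2412.11122.

## Appendix A: Theoretical Proofs

Integrals without limits are over $[0,\infty)$. We repeatedly use the identity $\mathbb E[\omega_i(X)]=\int w_i(z)\Pr(X>z)\,dz$.

### A.1 Participant's Utility Function

*Proof of Proposition 1.* We have $W_i(x)=c_ix+\max_{z\ge x}\{V(z)-c_iz\}$. This equals $f_i+c_ix$ for $x\le\bar m_i$ and $V(x)$ for $x\ge\bar m_i$. Since $V'>c_i$ below $\bar m_i$ and $V'<c_i$ above it, the identity and (a) follow.

The derivative of $\omega_i\circ V^{-1}$ at $V(x)$ is $\min\{1/V'(x),1/c_i\}$, which is nondecreasing. This gives (b).

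For (c), the ratio $w_i/w_j$ equals $1$ below $\bar m_j$, equals $c_j/V'$ between $\bar m_j$ and $\bar m_i$, and equals $c_j/c_i$ above $\bar m_i$. ∎

### A.2 Observable Costs

*Proof of Proposition 2.* Sealed IR implies tunable IR because $W_i\ge V$.

Conversely, tunable IR and the budget constraint give $\omega_i(S)\ge m_i$ for every type present. Raise each contribution to $m_i'=\max\{m_i,\bar m_i\}$, and award everyone the full model, of size $S'$. Since $S'\ge\max\{S,\bar m_i\}$, we have $\omega_i(S')\ge m_i'$ and $V(S')=W_i(S')$. Hence $V(S')-c_im_i'\ge f_i$. ∎

### A.3 Checkpoint Contracts

The first lemma compares a capped reward with a function $h$. One may think of $h$ as the survival function of another reward, but we will also need more general choices.

**Lemma 1 (Comparison with a capped reward).** *Let $j<i$, let $B\ge0$ be a bounded random variable, and let $X=B\wedge\theta$ with $\theta\ge0$. Suppose $h\ge0$ is integrable and*
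$$\int_0^sh\le\mathbb E[B\wedge s]\qquad\forall s\in[\bar m_j,\bar m_i].$$
*If $\mathbb E[\omega_j(X)]\le\int w_jh$, then $\mathbb E[\omega_i(X)]\le\int w_ih$.*

*Proof.* Put $\Delta(z)=\Pr(X>z)-h(z)$ and $T(s)=\int_s^\infty w_j\Delta$. By hypothesis, $T(0)\le0$. We claim that $T(s)\le0$ for all $s\in[\bar m_j,\bar m_i]$.

If $s\ge\theta$, then $\Delta\le0$ on $[s,\infty)$ and the claim is immediate.

If $s<\theta$, let $D(z)=\int_0^z\Delta$. For $z\in[\bar m_j,s]$ we have $D(z)=\mathbb E[B\wedge z]-\int_0^zh\ge0$. The function $w_j$ is continuous, nonincreasing, and constant on $[0,\bar m_j]$. Integration by parts gives
$$T(0)-T(s)=w_j(s)D(s)+\int_{\bar m_j}^sD\,d(-w_j)\ge0,$$
which proves the claim.

Now let $\rho=w_i/w_j$. By Proposition 1(c) and Fubini's theorem,
$$\int w_i\Delta=\rho(0)T(0)+\int_{\bar m_j}^{\bar m_i}T\,d\rho\le0.\qquad∎$$

**Lemma 2 (Implementation by checkpoints).** *Let $0=m_0\le m_1\le\dots\le m_I$, with associated pools $B_i$. Suppose $h_0=0$ and that integrable functions $h_1,\dots,h_I\ge0$ satisfy, for every $i\ge1$,*

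- *(C1) $\int_0^sh_i\le\mathbb E[B_i\wedge s]$ for all $s\in[\bar m_i,\bar m_I]$;*
- *(C2) $\int w_ih_i\le\mathbb E[\omega_i(B_i)]$;*
- *(C3) $\int w_i(h_i-h_{i-1})\ge m_i-m_{i-1}$.*

*Then (2) can be solved for every $i$, and the result is a tunable-feasible checkpoint contract.*

*Proof.* *Step 1: constructing the caps.* We proceed by induction, maintaining $\mathbb E[\omega_i(X_i)]\le\int w_ih_i$. At stage $i$ we have
$$\mathbb E[\omega_i(X_{i-1})]\le\int w_ih_{i-1}.$$
This is trivial for $i=1$. For $i\ge2$ it follows from the induction hypothesis, (C1) and Lemma 1. By (C3) and (C2),
$$g_i:=\mathbb E[\omega_i(X_{i-1})]+m_i-m_{i-1}\le\int w_ih_i\le\mathbb E[\omega_i(B_i)].$$

The map $\theta\mapsto\mathbb E[\omega_i(B_i\wedge\theta)]$ is continuous and equals $\mathbb E[\omega_i(B_i)]$ for large $\theta$. At $\theta_{i-1}$ it is at most $g_i$, because $B_i\wedge\theta_{i-1}\le X_{i-1}+m_i-m_{i-1}$ and $\omega_i$ is increasing and 1-Lipschitz. Some $\theta_i\ge\theta_{i-1}$ therefore gives the value $g_i$. This solves (2) and maintains the induction hypothesis.

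*Step 2: verifying incentives.* The rewards are nested, $X_{i-1}\le X_i$. Measured in data, the gain to type $l$ from moving from option $i-1$ to option $i$ is
$$\mathbb E\Big[\int_{X_{i-1}}^{X_i}w_l\Big]-(m_i-m_{i-1}).$$
This is nondecreasing in $l$, and it is zero at $l=i$ by (2). Type $l$ thus weakly gains from every step up to option $l$ and weakly loses from every later step, which proves (1). Finally, IR gives $\theta_i\ge\mathbb E[\omega_i(X_i)]\ge m_i$. ∎

*Proof of Theorem 1.* Take a tunable-feasible contract $(m_i,X_i)$. Let $j(i)$ be the largest index that maximizes $m_j$ over $1\le j\le i$, and let $j(0)=0$. Set
$$m_i'=m_{j(i)}\ge m_i,\qquad h_i(z)=\Pr(X_{j(i)}>z).$$
The new contributions are nondecreasing. Their pools satisfy $B_i'\ge B_{j(i)}\ge X_{j(i)}$, which gives (C1) and (C2).

If $j(i)=j(i-1)$, both sides of (C3) vanish. Otherwise $j(i)=i$, and (C3) is constraint (1) for type $i$ and option $j(i-1)$. Lemma 2 now provides the checkpoint contract.

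For attainment, IR gives $m_i\le\sup V/c_i$, and caps above $Nm_I$ can be lowered to $Nm_I$ without effect. We are therefore maximizing a continuous function over a nonempty compact set of checkpoint contracts. Applying the construction above to a maximizer gives one that satisfies (2). ∎

*Proof of Proposition 3.* Lemma 1 with $h(z)=\Pr(X>z)$ shows that
$$\Psi_i(g,m)=\min\{\mathbb E[\omega_{i+1}(X)]:\ 0\le X\le B_i,\ \mathbb E[\omega_i(X)]=g\}.$$
Substitute $Y=\omega_i(X)$. The objective is convex in $Y$, because $\omega_{i+1}\circ\omega_i^{-1}$ is convex by Proposition 1(c). The constraints $0\le Y\le\omega_i(B_i)$ and $\mathbb E[Y]=g$ define a convex set of triples $(Y,g,m)$, because $B_i$ is linear in $m$ and $\omega_i$ is concave. Partial minimization preserves convexity, so $\Psi_i$ is convex. Since $\mathbb E[a(S)]$ and $\mathbb E[\omega_i(B_i)]$ are concave in $m$, problem (3) is convex.

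A tunable-feasible checkpoint contract gives a feasible point of (3) with $g_i=\mathbb E[\omega_i(X_i)]$. Conversely, given a feasible point, let $h_i$ be the survival function of the reward $B_i\wedge\theta$ for which $\mathbb E[\omega_i(B_i\wedge\theta)]=g_i$. Then (C1)–(C3) hold, and Lemma 2 implements $m$. Theorem 1 completes the proof. ∎

### A.4 Upper Bound on the Price

*Proof of Proposition 5.* By Theorem 1, we may start from a checkpoint contract $(m_i,X_i)$. Add the stand-alone options, which charge $\bar m_l$ for a reward of size $\bar m_l$, for $l=1,\dots,I$. Assign each type $i$ its favorite option under $\widetilde W_i$, breaking ties toward the larger contribution.

IC holds by construction. A stand-alone option gives type $i$ at most $f_i$, with equality for $l=i$, so IR holds too. We claim that type $i$ contributes at least $m_i$.

For $j<i$, the rewards satisfy $X_j\le X_i$, so
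$$\mathbb E[\widetilde W_i(X_i)-\widetilde W_i(X_j)]\ge\mathbb E[W_i(X_i)-W_i(X_j)]\ge c_i(m_i-m_j).$$
Type $i$ therefore does not choose a checkpoint option with a contribution below $m_i$.

If it chooses a stand-alone option, its best utility is $f_i$, and by tie-breaking it contributes at least $\bar m_i$. This suffices unless $m_i>\bar m_i$. In that case $X_i\ge m_i>\bar m_i$, so $\widetilde W_i(X_i)=W_i(X_i)$ and option $i$ also yields at least $f_i$. Tie-breaking again gives the claim.

All contributions have weakly increased, so the budget constraints still hold. ∎

*Proof of Theorem 2.* Let $K=\sum_{l=1}^{N-1}\bar m_{\tau_l}/\bar m_I$. This is a sum of independent $[0,1]$-valued variables, and its mean is $\nu$. The new pools are
$$B_i'=\lambda B_i+\kappa(\bar m_i+K\bar m_I).\tag{5}$$

*Step 1: a Poisson comparison.* We recall a standard argument. For a concave function $\phi$, the line through $(0,\phi(0))$ and $(1,\phi(1))$ lies weakly below $\phi$ on $[0,1]$ and weakly above it at the nonnegative integers. Replacing a $[0,1]$-valued variable by a Poisson variable of the same mean therefore cannot increase the expectation of $\phi$.

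Replacing the summands of $K$ one at a time gives $\mathbb E[K\wedge k]\ge\mathbb E[\Pi_\nu\wedge k]$. Since $1-\lambda-\kappa=\kappa k$, we obtain
$$\mathbb E[\min\{\kappa K,\,1-\lambda-\kappa\}]\ \ge\ \frac{1-\lambda}{\Lambda(\nu)-1}=\lambda.\tag{6}$$

*Step 2: the functions $h_i$.* Adding the two IC constraints of adjacent types in the sealed contract gives $m_{i-1}\le m_i$. Hence $t_i-t_{i-1}\ge c_i(m_i-m_{i-1})\ge0$, and $m'$ is nondecreasing. Define
$$x_i=V^{-1}(t_i),\qquad b_i=\lambda(m_i\wedge\bar m_i)+\kappa\bar m_i,\qquad h_i=\lambda\mathbf 1_{[0,x_i]}+\mathbf 1_{[0,b_i]},$$
with all quantities of index $0$ equal to zero. Note that
$$b_i\le(\lambda+\kappa)\bar m_i\le\bar m_i,\qquad m_i'=\lambda(m_i-\bar m_i)^++b_i.$$
For $j\le i$, it follows that $\int w_ih_j=\lambda\omega_i(x_j)+b_j$. We now check the conditions of Lemma 2 for $m'$.

*Step 3: condition (C1).* Let $s\in[\bar m_i,\bar m_I]$. By (5), $B_i'\ge b_i+\kappa Ks$. Also $s-b_i\ge(1-\lambda-\kappa)s$. Using (6),
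$$\mathbb E[B_i'\wedge s]\ge b_i+s\,\mathbb E[\min\{\kappa K,1-\lambda-\kappa\}]\ge b_i+\lambda s\ge\int_0^sh_i.$$

*Step 4: condition (C2).* Let
$$Z=\bar m_i\min\Big\{1,\frac{\kappa(1+K)}{1-\lambda}\Big\}.$$
Then $\omega_i(Z)=Z$, and (5) gives $B_i'\ge\lambda B_i+(1-\lambda)Z$. By (6), $(1-\lambda)\mathbb E[Z]\ge(\kappa+\lambda)\bar m_i\ge b_i$.

The sealed budget constraint gives $\mathbb E[V(B_i)]\ge V(x_i)$. Proposition 1(b) and Jensen's inequality turn this into $\mathbb E[\omega_i(B_i)]\ge\omega_i(x_i)$. Since $\omega_i$ is increasing and concave,
$$\mathbb E[\omega_i(B_i')]\ge\lambda\mathbb E[\omega_i(B_i)]+(1-\lambda)\mathbb E[Z]\ge\lambda\omega_i(x_i)+b_i=\int w_ih_i.$$

*Step 5: condition (C3).* After cancelling $b_i-b_{i-1}$ and dividing by $\lambda$, we must show
$$\omega_i(x_i)-\omega_i(x_{i-1})\ge(m_i-\bar m_i)^+-(m_{i-1}-\bar m_{i-1})^+.\tag{7}$$
The left side is nonnegative, so assume $m_i>\bar m_i$. Sealed IR and $W_i\ge V$ give $\omega_i(x_i)\ge(t_i-f_i)/c_i\ge m_i$.

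If $x_{i-1}\le\bar m_i$, the left side of (7) is at least $m_i-\bar m_i$, which suffices.

Otherwise $x_i\ge x_{i-1}>\bar m_i$, and the left side equals $(t_i-t_{i-1})/c_i$. By sealed IC, this is at least
$$m_i-m_{i-1}\ge(m_i-\bar m_i)-(m_{i-1}-\bar m_{i-1}),$$
which again implies (7).

Lemma 2 therefore implements $m'$. In every realization $S'\ge\lambda S$, and concavity with $a(0)=0$ gives $a(S')\ge\lambda a(S)$. ∎

### A.5 Lower Bounds

Theorem 3 and Proposition 4 use one family of instances. Fix $N\ge2$ and $p,\mu\in(0,1)$, and put $\nu=(N-1)p$ and $d=N-1-\nu$. For small $\varepsilon>0$, let
$$H=\varepsilon^{-1/2},\qquad\beta=\frac{1-\varepsilon}{1+\nu},\qquad V_0(x)=\min\{Hx,\ H+\beta(x-1)\}.$$

Choose a smooth bounded $V$ with $V(0)=0$, $0<V'<H$ and $V''<0$, such that $V\le V_0$ everywhere and $V\ge V_0-\varepsilon$ on $[0,N^2/\varepsilon]$. Such a function is obtained by approximating the step function $V_0'$ from below in $L^1$ on this interval and attaching an integrable tail. Take $a=V/\sup V$, with $v$ linear. The costs are $c_1=H/\mu$ and $c_2=1$, and $p_2=p$. All asymptotic notation refers to $\varepsilon\to0$ and is uniform over contracts.

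Here $\bar m_1=f_1=0$ and $\omega_1=V/c_1$. Also $H-1-\varepsilon\le f_2\le H-1$, so $\bar m_2>0$ and the effective number of peers is indeed $\nu$. From $w_2\ge V'/H$ and $V(x)\le W_2(x)\le H+\beta(x-1)$, we get
$$\max\{V(x)/H,\ V(x)-f_2\}\le\omega_2(x)\le1-\beta+\varepsilon+\beta x.\tag{8}$$

Since $\mathbb E[B_2]=(1+\nu)m_2+dm_1$, the IR and IC constraints of type 2 imply that every tunable-feasible contract satisfies
$$\max\{0,\ \mathbb E[\omega_2(X_1)]-m_1\}\le1-\beta+\varepsilon+\beta dm_1-\varepsilon m_2.\tag{9}$$
In the other direction, whenever $m_1\le m_2$ and $1\le m_2\le N/\varepsilon$, the lower bound on $V$ gives
$$\mathbb E[V(B_2)]-f_2-m_2\ge1-\beta-\varepsilon+\beta dm_1-\varepsilon m_2.\tag{10}$$

In a tunable-feasible contract, IR for type 1 reads $\mathbb E[V(X_1)]\ge Hm_1/\mu$. With (8) and (9), this yields $H(m_1-1)-m_1\le2+Nm_1$, so $m_1=O(1)$. Since $V(x)\le H+\beta x$, every such contract has
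$$\varepsilon\,\mathbb E[V(S)]\le\beta Np\,\varepsilon m_2+o(1).$$
The reverse inequality holds, up to $o(1)$, for any contract with $m_1,m_2\le N/\varepsilon$, because $V(S)\ge\beta S-\varepsilon$ in that case. It therefore suffices to compare values of $\varepsilon m_2$.

*Proof of Theorem 3.* Take $p=\nu/(N-1)$ and $\mu=(1+\nu)/N$.

*Sealed rewards.* Set
$$t_1=f_2,\qquad m_1=\frac{f_2}{c_1},\qquad m_2=\frac{1-\beta-\varepsilon+\beta dm_1}{\varepsilon},\qquad t_2=f_2+m_2.$$
Then $m_1\to\mu$ and $\varepsilon m_2\to(\nu+d\mu)/(1+\nu)$.

Both IR constraints hold with equality. Type 2 does not gain from option 1, since $t_1-m_1\le f_2$. Type 1 does not gain from option 2, since $t_2-c_1m_2\le(H-1)(1-m_2)\le0$.

For small $\varepsilon$ we have $B_1\ge Nm_1>1$, so $V(B_1)\ge H-\varepsilon\ge t_1$. Inequality (10) gives $\mathbb E[V(B_2)]\ge t_2$. Proportional assignment therefore delivers the values $t_1$ and $t_2$ within budget, and the contract is sealed-feasible.

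*Tunable rewards.* By (8) and IR for type 1, every tunable-feasible contract has
$$\mathbb E[\omega_2(X_1)]-m_1\ge\Big(\frac1\mu-1\Big)m_1=\frac{dm_1}{1+\nu}\ge\beta dm_1.$$
Then (9) gives $\varepsilon m_2\le1-\beta+\varepsilon$, which tends to $\nu/(1+\nu)$. Hence
$$\liminf_{\varepsilon\to0}\frac{A_{\rm seal}}{A_{\rm tune}}\ge1+\frac{d\mu}{\nu}=1+\Big(1+\frac1\nu\Big)\Big(1-\frac{1+\nu}N\Big).\qquad∎$$

*Proof of Proposition 4.* Take $N=2$ and $\mu=3/4$, so that $\nu=p$ and $d=1-p$.

*A good contract.* Let $X_1=1$, $m_1=V(1)/c_1$, $X_2=B_2$ and $m_2=1/(4\varepsilon)$. Since $m_1\to3/4$, the budget constraint holds for small $\varepsilon$.

Type 1 breaks even on option 1. It loses on option 2, because $\omega_1(B_2)\le1+2m_2/H<m_2$.

For type 2, option 1 has net value at most $1-m_1\to1/4$. By (8) and (10), option 2 has net value at least $1/(2+2p)-o(1)$, and $1/(2+2p)>1/4$. The contract is thus tunable-feasible for small $\varepsilon$, with $\varepsilon m_2=1/4$.

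*Proportional contracts.* Consider a tunable-feasible contract with $V(X_1)=\gamma_1V(B_1)$. We show that $\varepsilon m_2\le2p+o(1)$, and may assume $\varepsilon m_2\ge p$.

Let $E$ be the event that the other party has type 2. On $E$ we have $V(B_1)\ge V(p/\varepsilon)\ge\beta pH^2-\varepsilon$. Off $E$ we have $V(B_1)=V(2m_1)=O(H)$. By proportionality, $E$ carries a $1-o(1)$ share of $\mathbb E[V(X_1)]$, which is at least $\frac43Hm_1$. For small $\varepsilon$, (8) and $\omega_2\ge0$ then give
$$\mathbb E[\omega_2(X_1)]\ge\mathbb E[(V(X_1)-H)\mathbf 1_E]\ge H(m_1-p).$$
The left side is $O(1)$ by (9), so $m_1\le p+o(1)$. Using (9) again,
$$\varepsilon m_2\le1-\beta+\varepsilon+m_1\le2p+o(1).$$

Proportional assignment therefore attains at most an $8p+o(1)$ fraction of $A_{\rm tune}$. Choose $p<\delta/8$ and then $\varepsilon$ small. ∎

*Proof of Corollary 1.* The first two inequalities follow from Theorem 3 with $N\to\infty$ and from Theorem 2. It remains to estimate $\Lambda$.

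For $\nu\le\sqrt{12}$, take $k=1$ in (4). Using $\coth y\le1/y+y/3$,
$$\Lambda(\nu)\le2+\coth(\nu/2)\le2+\frac2\nu+\frac\nu6\le2+\frac4\nu.$$

For $\nu\ge\sqrt{12}$, take $k=2\nu/3$. The pointwise bound $(k-z)^+\le(\nu-z)^2/(4(\nu-k))$ gives $\mathbb E[\Pi_\nu\wedge k]\ge k-3/4$. Hence $\Lambda(\nu)\le2+21/(8\nu-9)$, which is at most $2+4/\nu$ because $\nu\ge36/11$.

Finally, fix $\xi\in(0,1)$ and take $k=(1-\xi)\nu$. The Chernoff bound gives $\mathbb E[(k-\Pi_\nu)^+]\le\nu e^{-\xi^2\nu/2}\to0$. Thus $\limsup_{\nu\to\infty}\nu(\Lambda(\nu)-2)\le1/(1-\xi)$. Letting $\xi\to0$ matches the lower bound. ∎

## Appendix B: Supplementary Sections

### B.1 Related Work

Our primitives and sealed benchmark come from Wang et al. (2025), who build on Karimireddy, Guo, and Jordan (2022). Hakim, Papadimitriou, and Yannakakis (2026) study a reciprocal data-exchange rule and prove truthfulness in a model that permits off-platform collection. They analyze that particular rule, whereas we optimize over all contracts of the form in Section 2. Long et al. (2026) develop collaborative training in which participants cannot extract the weights. Our results bound what such protection is worth for screening.

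The closest economic work is that of Kang and Watt (2024, 2026) on in-kind redistribution. They compare programs that recipients may top up in a private market with programs that exclude topping up. They show that the planner weakly prefers exclusion and characterize when it matters. Fine-tuning is a form of topping up, and Proposition 5 is the analogue of their comparison. Our setting differs in that payments are made in the same resource that produces the rewards, so supply is random and depends on the contract. This feedback is the source of both the assignment problem and the $1/\nu$ term. We know of no earlier counterpart to Theorems 2 and 3.

Type-dependent outside options are treated by Jullien (2000) and, for linear objectives, by Augias and Uhe (2025). A checkpoint has the payoff of a debt claim on the data pool. Lemma 1 adapts the single-crossing idea behind the optimality of debt (Innes 1990; Nachman and Noe 1994). The passage from adjacent to global constraints in Lemma 2 is standard in screening.

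### B.2 Limitations and Future Work

> **TL;DR**
>
> **Q:** What do these results leave open?
>
> **A:** The exact value of $P(\nu)$ at a fixed $\nu$, learning curves that are not concave, and contributions that depend on the other parties' reports.

**The exact price.** Our bounds agree on the coefficient of $1/\nu$ only as $\nu\to\infty$. Replacing $\Pi_\nu$ by its mean in (4) gives exactly $2+1/\nu$, so the gap comes from our treatment of fluctuations in the pool. We have not determined whether $P(\nu)=2+1/\nu$ for every $\nu$.

**Accuracy function.** We assume concavity, as the theory of Wang et al. does. The truncated generalization bound used in their experiments is flat near zero and is not covered. Our lower bounds use curves that are nearly linear over long ranges, and a particular curve may have a much smaller price.

**Contract format.** Following Wang et al., we fix each contribution when the party chooses its option. A coordinator who could request more data after seeing all the reports might do better with either kind of reward.
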